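# A short convergence proof for an inertial subgradient extragradient method under a weak closedness condition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Xie, Cai and Tan stated a strong convergence theorem for an inertial subgradient extragradient method in real Hilbert spaces. The method seeks a fixed point of a nonexpansive mapping that also solves an equilibrium problem with a pseudomonotone Lipschitz-type bifunction. Their proof uses a weak continuity property of the bifunction that is not among their listed hypotheses. We give a short, self-contained proof for the same algorithm and the same range of parameters, under a weak closedness condition implied by that property. It needs no preliminary bound on the iterates, no auxiliary lemma on real sequences and no division into cases. The closedness condition follows from the listed hypotheses in finite dimensions, for monotone bifunctions, and in their corollary on variational inequalities. An example shows that the theorem is false if the condition is omitted.

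**KEYWORDS** Equilibrium problem; fixed point; pseudomonotone bifunction; strong convergence; viscosity method

**MATHEMATICS SUBJECT CLASSIFICATION** 47H09; 47J25; 65K15

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$. Given $f:\mathcal H\times\mathcal H\to\mathbb R$, the equilibrium problem (shortly, EP) [1,2] asks for a point $x^*\in C$ with

$$f(x^*,y)\ge 0,\quad\forall\,y\in C. \tag{1}$$

Its solution set is written $EP(f,C)$, and $F(T)$ is the fixed point set of a mapping $T:\mathcal H\to\mathcal H$. We are concerned with approximating a point of $\Omega:=EP(f,C)\cap F(T)$.

Tran et al. [3] studied the extragradient method of Korpelevich [4] for the EP. For variational inequalities, Censor et al. [5] replaced the feasible set in its second step by a half-space. Yang and Liu [6] used this half-space and a self-adaptive step size to approximate a point of $\Omega$. Xie, Cai and Tan [7] added an inertial term, a parameter that shortens the second step, and a viscosity term in the sense of Moudafi [8]. Their main result [7, Theorem 3.1] asserts strong convergence of the resulting method.

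The proof in [7] begins with five lemmas, one of which bounds the iterates. It then distinguishes two cases according to the behaviour of the squared distance $d_n$ to the expected limit. If $\{d_n\}$ is eventually non-increasing, a lemma of Xu [9] is applied. Otherwise the argument is repeated along indices supplied by a lemma of Maingé [10].

Shorter routes to theorems of this type are known. The lemma of Saejung and Yotkaew [11] absorbs the two cases and leaves one to examine subsequences with $\liminf_j(d_{n_j+1}-d_{n_j})\ge0$; see, e.g. [12, Theorem 2.3]. One can also keep the residual, divided by the viscosity coefficient $\alpha_n$, inside the main recursion; see [13] for a recent instance. Or one can appeal to a general convergence theorem for quasi-nonexpansive mappings, as in [14,15]. In all the versions known to us, boundedness is proved first and a separate convergence lemma or theorem finishes the proof.

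In this paper we dispense with both steps. We fix $\varepsilon>0$ and look only at the indices in

$$J=\{n:\ d_n\le d_{n+1}+\varepsilon\alpha_n\}.$$

The tolerance $\varepsilon\alpha_n$ is large enough to make $J$ infinite, so there is only one case. It is also small enough to survive division by $\alpha_n$. As a result, a single inequality gives boundedness, vanishing residuals and the final estimate along $J$. Outside $J$ the distance decreases. This choice of indices modifies Maingé's idea [10] and is similar in spirit to the fluctuation lemma for differential equations [16].

One hypothesis needs attention. In Case 1 of the proof in [7], the equality $\limsup_j f(v_{n_j},y)=f(q,y)$ is inferred from $v_{n_j}\rightharpoonup q$, although no weak continuity of $f$ has been assumed. We use instead the following weak closedness condition, which already follows from sequential weak upper semicontinuity of $f(\cdot,y)$.

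**(W)** If $\{x_j\}\subset C$, $x_j\rightharpoonup q$ and $\liminf_j f(x_j,y)\ge0$ for every $y\in C$, then $q\in EP(f,C)$.

Thus we assume no more than the proof in [7] uses. Section 3 proves the theorem under (W) and verifies (W) in four settings. Section 4, which is not needed for the proof, shows that the hypotheses printed in [7] do not suffice by themselves.

## 2. Preliminaries

For $x,y,z\in\mathcal H$ and $\alpha,\beta,\gamma\ge0$ with $\alpha+\beta+\gamma=1$, expanding the squares gives

$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle, \tag{2}$$

$$\|\alpha x+\beta y+\gamma z\|^2\le\alpha\|x\|^2+\beta\|y\|^2+\gamma\|z\|^2-\beta\gamma\|y-z\|^2. \tag{3}$$

We also use three textbook facts (see [17]). Let $K\subset\mathcal H$ be nonempty, closed and convex.

(i) The metric projection $P_K$ is nonexpansive, and $\langle x-P_Kx,y-P_Kx\rangle\le0$ for all $y\in K$.

(ii) If $h:\mathcal H\to\mathbb R$ is convex and continuous, then $h+\frac12\|\cdot-u\|^2$ has a unique minimizer $w$ on $K$. By strong convexity,

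$$\|w-y\|^2+\|u-w\|^2\le\|u-y\|^2+2\big(h(y)-h(w)\big),\quad\forall\,y\in K. \tag{4}$$

(iii) If $T$ is nonexpansive, then $F(T)=\bigcap_{x}\{q:\|Tx-q\|\le\|x-q\|\}$ is closed and convex. Moreover, $I-T$ is *demiclosed at zero*: if $x_j\rightharpoonup q$ and $x_j-Tx_j\to0$, then $q\in F(T)$. Indeed, $\|x_j-Tq\|\le\|x_j-q\|+o(1)$, so

$$\|q-Tq\|^2=\lim_j\big(\|x_j-Tq\|^2-\|x_j-q\|^2\big)\le0.$$

As in [7], the bifunction is always assumed to satisfy the following conditions.

**(H1)** $f$ is pseudomonotone on $C$: for $u,v\in C$, $f(u,v)\ge0$ implies $f(v,u)\le0$.

**(H2)** $f$ is of Lipschitz type: for some $c>0$ and all $u,v,w\in\mathcal H$,

$$f(u,w)-f(u,v)-f(v,w)\le c\big(\|u-v\|^2+\|v-w\|^2\big).$$

**(H3)** For all $u,v\in\mathcal H$, the subdifferential

$$\partial_2f(u,v):=\{z: f(u,y)-f(u,v)\ge\langle z,y-v\rangle,\ \forall\,y\in\mathcal H\}$$

is nonempty.

For the two constants $c_1,c_2$ of [7], take $c=\max\{c_1,c_2\}$. By (H3), $f(u,\cdot)$ is a finite-valued supremum of continuous affine functions. It is therefore convex, weakly lower semicontinuous and continuous. Also, $f(x,x)=0$ on $C$, because (H2) gives $f(x,x)\ge0$ and then (H1) gives $f(x,x)\le0$.

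The following Minty-type lemma ensures that the limit in the theorem is well defined.

**Lemma 2.1:** *Under (H1)–(H3), the following are equivalent for $q\in C$:*

(a) $q\in EP(f,C)$;

(b) $f(y,q)\le0$ *for all* $y\in C$;

(c) $f(q,y)\ge-2c\|y-q\|^2$ *for all* $y\in C$.

*In particular, by* (b), *$EP(f,C)$ is closed and convex.*

**Proof:** (H1) gives (a)$\Rightarrow$(b), and (H2) at $(q,y,q)$ gives (b)$\Rightarrow$(c). If (c) holds, then for $y\in C$ and $s\in(0,1)$ convexity yields

$$sf(q,y)\ge f(q,q+s(y-q))\ge-2cs^2\|y-q\|^2.$$

Dividing by $s$ and letting $s\to0$ gives (a). ∎

## 3. Main results

Let $T:\mathcal H\to\mathcal H$ be nonexpansive, let $g:\mathcal H\to\mathcal H$ be a contraction with constant $\rho\in[0,1)$, and let $\Omega\ne\emptyset$. Since $\Omega$ is closed and convex, the contraction $P_\Omega\circ g$ has a unique fixed point $p$, and

$$\langle g(p)-p,q-p\rangle\le0,\quad\forall\,q\in\Omega. \tag{5}$$

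The parameters satisfy:

**(C1)** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

**(C2)** $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;

**(C3)** $\theta_n\ge0$ and $\frac{\theta_n}{\alpha_n}\|t_n-t_{n-1}\|\to0$, where $\{t_n\}$ is generated as follows.

---

**Algorithm 1** ([7, Algorithm 3])

**Initialization:** Fix $\tau_1>0$, $\mu\in(0,1)$, $k\in(0,1]$ and $t_0,t_1\in\mathcal H$. For $n\ge1$, perform the following steps.

**Step 1.** Put $u_n=t_n+\theta_n(t_n-t_{n-1})$ and

$$v_n=\arg\min_{y\in C}\Big\{\tau_nf(u_n,y)+\tfrac12\|y-u_n\|^2\Big\}.$$

**Step 2.** Take $z_n\in\partial_2f(u_n,v_n)$ such that $C$ is contained in

$$T_n=\{x\in\mathcal H:\langle u_n-\tau_nz_n-v_n,x-v_n\rangle\le0\},$$

and put

$$w_n=\arg\min_{y\in T_n}\Big\{k\tau_nf(v_n,y)+\tfrac12\|y-u_n\|^2\Big\}.$$

**Step 3.** With $\gamma_n=1-\alpha_n-\beta_n$, put

$$t_{n+1}=\alpha_ng(t_n)+\beta_nt_n+\gamma_nTw_n,\qquad
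\tau_{n+1}=\begin{cases}\min\Big\{\dfrac{\mu D_n}{2\Delta_n},\tau_n\Big\},&\Delta_n>0,\\[2mm] \tau_n,&\Delta_n\le0,\end{cases}$$

where

$$D_n=\|u_n-v_n\|^2+\|v_n-w_n\|^2,\qquad \Delta_n=f(u_n,w_n)-f(u_n,v_n)-f(v_n,w_n).$$

---

**Remark 3.1:** The inclusion $C\subset T_n$ says that $u_n-\tau_nz_n-v_n$ is normal to $C$ at $v_n$. This is the optimality condition for Step 1, so $z_n$ exists. We omit the stopping test $v_n=u_n$ of [7], since the theorem concerns infinite sequences. Every infinite run of [7, Algorithm 3] is a run of Algorithm 1.

The first lemma is the usual extragradient computation (cf. [3,6,7]) with the test point left free.

**Lemma 3.1:** *Under (H2) and (H3), $\{\tau_n\}$ is non-increasing and bounded below by $\min\{\tau_1,\mu/(2c)\}$. Hence $\kappa_n:=k(1-\mu\tau_n/\tau_{n+1})\to k(1-\mu)>0$. For every $n$,*

$$\|w_n-y\|^2+\kappa_nD_n\le\|u_n-y\|^2+2k\tau_nf(v_n,y),\quad\forall\,y\in C. \tag{6}$$

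**Proof:** By (H2), $\Delta_n\le cD_n$, which gives the claims on $\tau_n$. Since $w_n\in T_n$ and $z_n\in\partial_2f(u_n,v_n)$,

$$\begin{aligned}D_n-\|u_n-w_n\|^2&=2\langle u_n-v_n,w_n-v_n\rangle\\&\le2\tau_n\langle z_n,w_n-v_n\rangle\le2\tau_n\big(f(u_n,w_n)-f(u_n,v_n)\big).\end{aligned}$$

Since $y\in C\subset T_n$, (4) gives

$$\|w_n-y\|^2+\|u_n-w_n\|^2\le\|u_n-y\|^2+2k\tau_n\big(f(v_n,y)-f(v_n,w_n)\big).$$

Add $k$ times the first inequality to the second and discard $(1-k)\|u_n-w_n\|^2\ge0$:

$$\|w_n-y\|^2+kD_n\le\|u_n-y\|^2+2k\tau_nf(v_n,y)+2k\tau_n\Delta_n.$$

The step size rule gives $2\Delta_n\le\mu D_n/\tau_{n+1}$, and (6) follows. ∎

From now on we write

$$d_n=\|t_n-p\|^2,\qquad e_n=\|u_n-t_n\|,\qquad R_n=D_n+\|t_n-Tw_n\|^2,\qquad\lambda=\tfrac12(1-\rho^2).$$

Condition (C3) says that $e_n=o(\alpha_n)$.

**Lemma 3.2:** *Under (H1)–(H3) and (C1)–(C3), there is $\sigma>0$ such that, for all large $n$,*

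$$d_{n+1}+\sigma R_n\le(1-\lambda\alpha_n)d_n+2\alpha_n\langle g(p)-p,t_{n+1}-p\rangle+2e_n. \tag{7}$$

**Proof:** Choose $\sigma>0$ so that, for all large $n$, we have $\beta_n,\gamma_n>0$, $\beta_n\gamma_n\ge\sigma$, $\gamma_n\kappa_n\ge\sigma$ and $e_n\le\lambda\alpha_n\le1$. By (H1), $f(v_n,p)\le0$. So $\|Tw_n-p\|\le\|w_n-p\|$, (6) and $2\sqrt{d_n}\le d_n+1$ give

$$\|Tw_n-p\|^2+\kappa_nD_n\le\|u_n-p\|^2\le\big(\sqrt{d_n}+e_n\big)^2\le(1+\lambda\alpha_n)d_n+2e_n.$$

Using (2), then (3), and then this estimate, we get

$$\begin{aligned}
d_{n+1}-2\alpha_n\langle g(p)-p,t_{n+1}-p\rangle
&\le\|\alpha_n(g(t_n)-g(p))+\beta_n(t_n-p)+\gamma_n(Tw_n-p)\|^2\\
&\le(\rho^2\alpha_n+\beta_n)d_n+\gamma_n\|Tw_n-p\|^2-\beta_n\gamma_n\|t_n-Tw_n\|^2\\
&\le(\rho^2\alpha_n+\beta_n+\gamma_n+\lambda\alpha_n)d_n+2e_n-\sigma R_n.
\end{aligned}$$

The last coefficient of $d_n$ equals $1-\lambda\alpha_n$. ∎

**Theorem 3.1:** *Let $f$ satisfy (H1)–(H3) and (W), let $T$ be nonexpansive, let $g$ be a contraction, and let $\Omega\neq\emptyset$. Under (C1)–(C3), the sequence $\{t_n\}$ of Algorithm 1 converges strongly to the point $p=P_\Omega\circ g(p)$.*

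**Proof:** Fix $\varepsilon>0$ and let $J=\{n:d_n\le d_{n+1}+\varepsilon\alpha_n\}$. This set is infinite, since otherwise $\sum_n\alpha_n=\infty$ would force $d_n\to-\infty$. For large $n\in J$, insert $d_n\le d_{n+1}+\varepsilon\alpha_n$ and $2e_n\le\varepsilon\alpha_n$ into (7) and divide by $\alpha_n$:

$$\lambda\|t_{n+1}-p\|^2+\sigma\frac{R_n}{\alpha_n}\le2\langle g(p)-p,t_{n+1}-p\rangle+2\varepsilon. \tag{8}$$

The left side is at least quadratic in $\|t_{n+1}-p\|$ and the right side is at most linear. Hence, along $J$, the points $t_{n+1}$ are bounded and $R_n=O(\alpha_n)\to0$. By the definition of $J$, the points $t_n$, $n\in J$, are bounded too, so along $J$

$$t_{n+1}-t_n=\alpha_n(g(t_n)-t_n)+\gamma_n(Tw_n-t_n)\to0.$$

Thus the mutual distances of $t_{n+1},t_n,u_n,v_n,w_n,Tw_n$ tend to zero along $J$. Since $\inf_n\tau_n>0$, (6) now gives $\liminf_{n\in J}f(v_n,y)\ge0$ for every $y\in C$.

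By (W) and the demiclosedness of $I-T$, every weak subsequential limit of the bounded sequence $\{t_{n+1}\}_{n\in J}$ lies in $\Omega$. So (5) gives $\limsup_{n\in J}\langle g(p)-p,t_{n+1}-p\rangle\le0$, and (8) yields

$$\limsup_{n\in J}d_{n+1}\le2\varepsilon/\lambda.$$

The sequence $\{d_n\}$ decreases at each step outside $J$. Hence $d_m\le d_{n+1}$, where $n$ is the largest element of $J$ less than $m$, and this $n$ tends to infinity with $m$. Therefore $\limsup_md_m\le2\varepsilon/\lambda$. As $\varepsilon$ was arbitrary, $t_n\to p$. ∎

**Remark 3.2:** The savings over earlier arguments are as follows.

(1) Inequality (6) serves twice: with $y=p$ it gives descent, and with arbitrary $y$ it identifies weak limits. Inequality (7) replaces both Lemma 3.4 and Lemma 3.5 of [7].

(2) Boundedness is needed only along $J$, where it is read off from (8). Nothing corresponds to the induction in [7, Lemma 3.3].

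(3) With tolerance zero, as in [10], the set $J$ may be finite, which creates a second case. A tolerance that is merely $o(1)$, as in [11], cannot be divided by $\alpha_n$. With tolerance $\varepsilon\alpha_n$, none of the sequence lemmas of [9–11] is needed.

We next record when (W) holds. The perturbation used for (d) is adapted from Vuong [18].

**Proposition 3.1:** *Under (H1)–(H3), each of the following implies (W):*

(a) *$f(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$ for each $y\in C$;*

(b) *$f$ is monotone on $C$, that is, $f(x,y)+f(y,x)\le0$ for $x,y\in C$;*

(c) *$\mathcal H$ is finite-dimensional;*

(d) *$f(x,y)=\langle Ax,y-x\rangle$ is pseudomonotone on $\mathcal H$, where $A:\mathcal H\to\mathcal H$ is Lipschitz continuous and sequentially weakly continuous.*

**Proof:** Let $x_j$ and $q$ be as in (W). Then $q\in C$. Fix $y\in C$.

(a) We have $f(q,y)\ge\limsup_jf(x_j,y)\ge0$.

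(b) We have $f(y,q)\le\liminf_jf(y,x_j)\le-\liminf_jf(x_j,y)\le0$, and Lemma 2.1 applies.

(c) Here $x_j\to q$. Convexity and (H2) give

$$2f(x_j,q)\le f(x_j,2q-x_j)\le f(x_j,q)+f(q,2q-x_j)+2c\|x_j-q\|^2,$$

so $\limsup_jf(x_j,q)\le0$ by continuity of $f(q,\cdot)$. Passing to the limit in (H2) at $(x_j,q,y)$ gives $0\le f(q,y)+c\|q-y\|^2$, and Lemma 2.1 applies.

(d) If $Aq=0$, then $q$ is a solution. Otherwise put $y_s=y+sAq$ for $s>0$. Then $\liminf_jf(x_j,y_s)\ge s\|Aq\|^2>0$, so $\langle Ay_s,x_j-y_s\rangle\le0$ for large $j$. Letting $j\to\infty$ and then $s\to0$ gives $f(y,q)\le0$, and Lemma 2.1 applies. ∎

For $f(x,y)=\langle Ax,y-x\rangle$, the set $EP(f,C)$ is the solution set $VI(C,A)$ of the variational inequality, and $A$ is called pseudomonotone when $f$ is. Algorithm 1 then becomes [7, Algorithm 4], with $z_n=Au_n$ and

$$v_n=P_C(u_n-\tau_nAu_n),\qquad w_n=P_{T_n}(u_n-k\tau_nAv_n),\qquad\Delta_n=\langle Au_n-Av_n,w_n-v_n\rangle.$$

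We recover [7, Corollary 3.1] with no added hypothesis.

**Corollary 3.1:** *Let $A:\mathcal H\to\mathcal H$ be pseudomonotone, $L$-Lipschitz continuous and sequentially weakly continuous. Let $T$ be nonexpansive with $VI(C,A)\cap F(T)\ne\emptyset$, and let $g$ be a contraction. Under (C1)–(C3), $\{t_n\}$ converges strongly to $p=P_{VI(C,A)\cap F(T)}\circ g(p)$.*

**Proof:** Conditions (H1)–(H3) hold with $c=L/2$. Apply Proposition 3.1(d) and Theorem 3.1. ∎

## 4. A counterexample

We show that (W) cannot be deleted from Theorem 3.1. The example satisfies every hypothesis listed for [7, Theorem 3.1], including pseudomonotonicity on all of $\mathcal H$. Its iterates are alternately drawn towards a fixed vector and rotated away from it, and they never approach the only solution.

**Example 4.1:** Let $\mathcal H=L^2([0,1];\mathbb C)$ with the real inner product $\langle x,y\rangle=\operatorname{Re}\int_0^1x\bar y$. Put

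$$(Sx)(s)=is\,x(s),\qquad(U_hx)(s)=e^{-ihs}x(s),\qquad a_r(s)=e^{-irs}.$$

The operator $S$ is skew and injective, with $\|S\|\le1$. The $U_h$ form a group of linear isometries with $U_ha_r=a_{r+h}$ and $\|U_h-I+hS\|\le h^2/2$. The unit vectors $a_r$ satisfy $|\langle a_0,a_r\rangle|\le1/r$ for $r>0$, and $a_r\rightharpoonup0$ as $r\to\infty$ by the Riemann–Lebesgue lemma.

*The bifunction.* Define

$$\varphi(x)=\inf_{r\ge0}\Big(e^{-r}+\max\big\{0,\tfrac1{24}-\langle x,a_r\rangle\big\}\Big),\qquad\psi(x)=\frac{\varphi(x)}{\max\{1,\|x\|\}},\qquad Ax=\psi(x)Sx.$$

The expression under the infimum is positive, is continuous in $r$, and tends to $1/24$ as $r\to\infty$. Hence $0<\varphi\le1/24$. Also $\varphi$ is 1-Lipschitz, and

$$\langle x,a_r\rangle\ge\tfrac1{24}\ \Longrightarrow\ \varphi(x)\le e^{-r}. \tag{9}$$

We have $Ax=\varphi(x)SPx$, where $P$ is the projection onto the closed unit ball, so $A$ is 2-Lipschitz. Let

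$$f(x,y)=\langle Ax,y-x\rangle=\psi(x)\langle Sx,y\rangle.$$

Since $S$ is skew and $\psi>0$, $f$ is pseudomonotone on $\mathcal H$. It satisfies (H3), and (H2) with $c=1$. Take $C=\mathcal H$, $T=I$ and $g\equiv a_0$. Then $\Omega=\{0\}$ and $p=0$.

*The iteration.* Take $\theta_n=0$, $\beta_n=\mu=1/2$, $k=1$, $\tau_1=1/4$ and $t_0=t_1=a_{100}$. The numbers $\alpha_n\in(0,1/2)$ are chosen below. Lemma 3.1 gives $\tau_n=1/4$ and $\|w_n\|\le\|t_n\|$, so $\|t_n\|\le1$ by induction. The algorithm reads

$$v_n=t_n-\tfrac14At_n,\qquad t_{n+1}=(1-\alpha_n)t_n+\alpha_na_0-h_nSv_n,\qquad h_n:=\tfrac14\gamma_n\psi(v_n). \tag{10}$$

Since $\|v_n-t_n\|\le\varphi(t_n)/4$, we have $\|v_n\|\le2$ and $0<h_n\le\varphi(t_n)/2$. Consequently,

$$\|t_{n+1}-(1-\alpha_n)t_n-\alpha_na_0\|\le\varphi(t_n), \tag{11}$$

$$\|t_{n+1}-U_{h_n}t_n\|\le2\alpha_n+\tfrac12h_n^2+h_n\|v_n-t_n\|\le2\alpha_n+h_n\varphi(t_n). \tag{12}$$

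We choose the $\alpha_n$ in rounds of two phases. A round starts from an index $m$ and a number $r\ge100$ such that $\langle t_m,a_r\rangle\ge1/3$. For the first round, $m=1$ and $r=100$. Put $\delta=e^{-r}$ and note that $1/r+(2r+5)\delta\le1/24$.

*Phase 1.* Let $N=\lceil r\rceil$ and $l=m+N$, and set $\alpha_n=1-4^{-1/N}$ for $m\le n<l$. We claim that

$$\big\|t_{m+j}-4^{-j/N}t_m-(1-4^{-j/N})a_0\big\|\le j\delta,\qquad0\le j\le N. \tag{13}$$

This is trivial for $j=0$. If it holds for some $j\le N$, then

$$\langle t_{m+j},a_r\rangle\ge\tfrac1{12}-\tfrac1r-(r+1)\delta\ge\tfrac1{24}. \tag{14}$$

So $\varphi(t_{m+j})\le\delta$ by (9), and when $j<N$, (11) gives (13) for $j+1$. Taking $j=N$ in (13) also gives

$$\langle t_l,a_0\rangle\ge\tfrac12-(r+1)\delta. \tag{15}$$

*Phase 2.* For $n\ge l$, put $\Lambda_n=\sum_{j=l}^{n-1}h_j$, and set $\alpha_n=2^{l-n-1}\delta$ as long as $\Lambda_n<r+1$. Up to and including the index at which this phase stops, we have $\Lambda_n\le r+2$, and we claim that

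$$\|t_n-U_{\Lambda_n}t_l\|\le2\sum_{j=l}^{n-1}\alpha_j+\Lambda_n\delta\le(r+4)\delta. \tag{16}$$

This is trivial for $n=l$. If it holds for $n$, then (14) with $j=N$ gives

$$\langle t_n,a_{r+\Lambda_n}\rangle\ge\langle t_l,a_r\rangle-(r+4)\delta\ge\tfrac1{24}. \tag{17}$$

So $\varphi(t_n)\le\delta$ by (9), and if the phase continues, (12) gives (16) for $n+1$.

The phase does stop. Otherwise $\sum_n\alpha_n$ and $\sum_nh_n$ would both be finite. By (10), $\{t_n\}$ would converge strongly, and so $\{v_n\}$ would converge strongly to some $v$. Then $h_n\to\psi(v)/8>0$, a contradiction.

At the stopping index $m'$, put $r'=\Lambda_{m'}\ge r+1$. By (15) and (16),

$$\langle t_{m'},a_{r'}\rangle\ge\tfrac12-(2r+5)\delta\ge\tfrac13,$$

so the next round can start from $m'$ and $r'$.

*Outcome.* In a round with parameter $r$ we have $0<\alpha_n\le2/r$, and Phase 1 contributes $N(1-4^{-1/N})\ge3/4$ to $\sum_n\alpha_n$. Hence (C1) holds, and (C2) and (C3) are immediate. By (14) and (17), $\|t_n\|\ge1/24$ for all $n$. In particular $At_n\ne0$, so the stopping test of [7] is never met, and $\{t_n\}$ does not converge strongly to $p=0$. By (15), it does not converge weakly to $0$ either. ∎

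## 5. Conclusions

Under the hypotheses of Xie, Cai and Tan together with (W), strong convergence of their method follows from one extragradient inequality and one recursion. The recursion is examined only at the steps where the squared distance to the limit drops by at most $\varepsilon\alpha_n$. Condition (W) is implied by the continuity property used in their proof. Their theorem holds as printed in finite dimensions and for monotone bifunctions, and their corollary on variational inequalities holds as printed. For general pseudomonotone bifunctions in infinite dimensions, Example 4.1 shows that some additional hypothesis is necessary.

## References

[1] Fan K. A minimax inequality and applications. In: Inequalities III. New York: Academic Press; 1972. p. 103–113.

[2] Blum E, Oettli W. From optimization and variational inequalities to equilibrium problems. Math Student. 1994;63:123–145.

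[3] Tran DQ, Dung ML, Nguyen VH. Extragradient algorithms extended to equilibrium problems. Optimization. 2008;57:749–776.

[4] Korpelevich GM. The extragradient method for finding saddle points and other problems. Ekonomika i Matematicheskie Metody. 1976;12:747–756.

[5] Censor Y, Gibali A, Reich S. The subgradient extragradient method for solving variational inequalities in Hilbert space. J Optim Theory Appl. 2011;148:318–335.

[6] Yang J, Liu H. The subgradient extragradient method extended to pseudomonotone equilibrium problems and fixed point problems in Hilbert space. Optim Lett. 2020;14:1803–1816.

[7] Xie Z, Cai G, Tan B. Inertial subgradient extragradient method for solving pseudomonotone equilibrium problems and fixed point problems in Hilbert spaces. Optimization. 2024;73:1329–1354.

[8] Moudafi A. Viscosity approximation methods for fixed-points problems. J Math Anal Appl. 2000;241:46–55.

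[9] Xu HK. Iterative algorithms for nonlinear operators. J London Math Soc. 2002;66:240–256.

[10] Maingé PE. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. 2008;16:899–912.

[11] Saejung S, Yotkaew P. Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal. 2012;75:742–750.

[12] Khatibzadeh H, Mohebbi V. On the iterations of a sequence of strongly quasi-nonexpansive mappings with applications. arXiv:1611.02979; 2016.

[13] Colao V, Foglia KR. On the convergence of HalpernSGD. arXiv:2601.18906; 2026.

[14] Aoyama K, Kohsaka F. Viscosity approximation process for a sequence of quasinonexpansive mappings. Fixed Point Theory Appl. 2014;2014:Article ID 17.

[15] Aoyama K. Approximation of fixed points of nonexpansive mappings and quasinonexpansive mappings in a Hilbert space. arXiv:1709.08901; 2017.

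[16] Hirsch WM, Hanisch H, Gabriel JP. Differential equation models of some parasitic infections: methods for the study of asymptotic behavior. Comm Pure Appl Math. 1985;38:733–753.

[17] Bauschke HH, Combettes PL. Convex analysis and monotone operator theory in Hilbert spaces. 2nd ed. Cham: Springer; 2017.

[18] Vuong PT. On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities. J Optim Theory Appl. 2018;176:399–409.
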